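# Exact Recall: Determining the Optimal Depth of Gated Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated convolutions mix a sequence with fixed filters in near-linear time, and multi-query associative recall (MQAR) is a standard test of what this restriction costs. Arora et al. (2023) proved that the gated convolution BaseConv solves MQAR on $N$ tokens from a vocabulary of size $c$ with $\tilde O(N\log c)$ parameters and time. For $c\le N^{O(1)}$ their model has $O(\log^3N\log\log c)$ layers, while the lower bounds proved since are doubly logarithmic. We close this gap, including the leading constant. With the same $\tilde O(N\log c)$ parameters and time, $(1+o(1))\log_2N$ layers suffice. Conversely, every BaseConv model that solves MQAR has at least $\log_2N-O(1)$ layers, however wide it is. For arbitrary vocabularies we obtain $O(\log(N\log c))$ layers with $\tilde O(N\log^{1+\varepsilon}c)$ parameters, which is optimal up to a constant factor for the binary encoding. Our construction does no sorting. It encodes tokens as roots of unity and reads the matches off the coefficients of a rational function.

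## 1 Introduction

Architectures such as H3 and Hyena replace attention with long convolutions and element-wise gating [1, 2]. Arora et al. [3] traced most of their quality gap to *associative recall*: retrieving the value that followed an earlier occurrence of a key. A model must answer many such queries in one pass, and a key may occur many times:

$$\underbrace{\text{A 4}}_{\textbf{Key-Value}}\ \ \text{B 3}\ \ \underbrace{\text{A 4}}_{\textbf{Repeat}}\ \ \text{C 6}\ \ \rightarrow\ \ \underbrace{\text{A ?}}_{\textbf{Query}}\ \ \text{C ?}$$

They formalized this task as MQAR and studied it for BaseConv, a canonical gated convolution. Their main upper bound [3, Theorem 4.4] states that data-independent filters solve MQAR with near-linear size and polylogarithmic depth. The proof compiles sorting networks and a parallel binary search into $O(\log^3N\log\log c)$ layers when $c\le N^{O(1)}$. To our knowledge, this is still the best depth at near-linear size. Later work proved doubly logarithmic lower bounds [4, 5]. We determine where the truth lies.

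| | Layers | Parameters and time |
|---|---|---|
| Upper bound [3] | $O(\log^3N\log\log c)$ | $\tilde O(N\log c)$ |
| Lower bound [4], binary encoding | $\Omega(\log\log c)$ | any |
| Lower bound [4], bounded width and precision | $\Omega(\log\log N)$ | |
| **Upper bound, Theorem 4.1** | $(1+o(1))\log_2N$ | $\tilde O(N\log c)$ |
| **Lower bound, Theorem 3.1** | $\log_2N-O(1)$ | any |

*Table 1: Depth of data-independent BaseConv models for MQAR when $3\le c\le N^{O(1)}$.*

**Repeated keys force $\log_2N$ layers at every width.** A BaseConv layer at most doubles the degree of the polynomial being computed. Returning a value exactly once, however often its key occurs, requires degree $\Omega(N)$. This argument is short (Section 3).

**Near-linear size suffices to meet this bound.** This is our main result (Section 4). The lower bound leaves very little room. All but a vanishing fraction of the layers must be spent raising the degree, so moving values to their queries may add only $o(\log N)$ layers. We give an algebraic matching procedure whose slow part depends only on the keys and queries, and we run that part concurrently with the removal of repeated keys.

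## 2 Background and Preliminaries

We work in the setting of [3]. Logarithms are in base 2, $N\ge16$, and $\tilde O$ hides factors polylogarithmic in $Nd$. Appendix A discusses related work.

**Gated convolutions.** A BaseConv layer of inner dimension $(N',d')$ maps $u\in\mathbb R^{N'\times d'}$ to

$$(uW+b_1)\odot(h*u+b_2).\tag{1}$$

The matrices $W\in\mathbb R^{d'\times d'}$ and $h,b_1,b_2\in\mathbb R^{N'\times d'}$ do not depend on the input. The product $\odot$ is entrywise. The convolution acts separately on each column, or *channel*, and may be cyclic [3, Appendix H.2.4]. A model pads its $N\times d$ input with zeros, applies its layers, and returns the top left $N\times d$ entries.

For upper bounds, $W$ must be a kaleidoscope matrix of polylogarithmic width and expansion. This class contains every matrix with $O(d')$ nonzero entries [6], and we use only such matrices. A layer then has $\tilde O(N'd')$ parameters and takes $\tilde O(N'd')$ arithmetic operations. Arithmetic is over the reals.

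**The recall task.** The $c$ tokens are embedded as distinct vectors in $\{0,1\}^d$. The setting of [3, Theorem 4.4] is $d=O(\log c)$.

**Definition 2.1 (MQAR [3]).** The input is a sequence of tokens $u_0,\dots,u_{N-1}$, read in one of two formats.

- In the *sequence format*, $k_j=q_j=u_j$ and $v_j=u_{j+1}$.
- In the *triple format*, $(k_j,v_j,q_j)=(u_{3j},u_{3j+1},u_{3j+2})$.

In the row of each query $q_i$, the model must output $v_j$ for some $j<i$ with $k_j=q_i$. If there is no such $j$, it outputs zero.

All our results hold for both formats.

## 3 Identifying the depth barrier

Definition 2.1 allows a key to be repeated. We show that this alone requires logarithmic depth (proof in Appendix B.6).

**Theorem 3.1 (Lower Bound).** *Let $c\ge3$ and $p=\lfloor N/3\rfloor-1$. Consider a BaseConv model with $L$ layers, any inner dimension and any real weights.*

1. *If it solves MQAR, then $L\ge\log p$.*
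2. *If each of its answers is entrywise within $1/3$ of a correct answer, then $L\ge\frac12\log(p/6)$.*
3. *If it solves MQAR and every vector in $\{0,1\}^d$ is a token, then $L\ge\log(pd)$.*

*Parts 1 and 2 hold even if the model is tested only on queries that have a match and whose matches all carry the same value.*

Thus the barrier does not come from a tie-breaking rule or from the convention for unmatched queries. By part 2, logarithmic depth is needed even if the output is rounded afterwards.

## 4 Closing the Depth Gap

### 4.1 Optimal depth at near-linear size

**Theorem 4.1 (Data-Independent Filters).** *Let $d\le\log^2N$. There is a BaseConv model that solves MQAR on all inputs in $\{0,1\}^{N\times d}$ with $\tilde O(Nd)$ parameters and time and with*

$$\log N+O\!\left(\frac{\log N}{\sqrt{\log\log N}}+\frac{d}{\log\log N}\right)$$

*layers.*

Together with Theorem 3.1, this determines the depth for polynomial vocabularies.

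**Corollary 4.2 (Optimal Depth).** *Let $3\le c\le N^{O(1)}$ and $d=O(\log c)$. The least number of layers in a BaseConv model that solves MQAR is $(1+o(1))\log N$. This holds both for models of unlimited size and for models with $\tilde O(N\log c)$ parameters and time.*

The proof of Theorem 4.1 (Appendices B.1–B.4) has three ingredients.

**Matching by coefficient extraction.** Encode keys and queries as $M$-th roots of unity $y_j$ and $z_i$. Then

$$[x^{M-1}]\ \frac{y_j/M}{(1-y_jx)(1-z_ix)}=\mathbf 1[k_j=q_i],\tag{2}$$

because the left side equals $\frac1M\sum_{e<M}(z_i/y_j)^e$. On a block of $m$ positions, all these fractions have a common denominator of degree $2m$. Preparing it takes about $\log m$ layers. After that, any payload attached to the keys can be summed over the matches of every query in $O(\log N/\log\log N)$ layers.

**Zero tests at optimal depth.** Testing whether a count in $\{0,\dots,R-1\}$ is zero means evaluating a polynomial of degree $R-1$. We do this at all positions in about $\log R$ layers, using only polylogarithmically many channels.

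**Overlapping the two.** We silence every occurrence of a key except the first, so that each sum has at most one term. Counting the earlier occurrences and then testing for zero would take $2\log N$ layers. Instead, we remove repeats in about $\sqrt{\log\log N}$ rounds on growing blocks. The denominators for later rounds are prepared while the earlier rounds run their zero tests.

### 4.2 Arbitrary vocabularies

Long tokens can first be replaced by short names. This gives the following trade-off (proof in Appendix B.5).

**Theorem 4.3 (Arbitrary Vocabularies).** *For every $d$ and every integer $\ell\ge2$, there is a BaseConv model that solves MQAR on all inputs in $\{0,1\}^{N\times d}$ with $\tilde O(Nd\ell)$ parameters and time and with $O\big(\log(N\ell)\,(1+\log d/\log\ell)\big)$ layers.*

Two choices of $\ell$ are of interest.

- With $\ell=\lceil\log N\rceil$, the size is $\tilde O(Nd)$, as in [3]. For every $d\ge2$, the depth improves on their $O(\log d\,\log^2N\,\log(Nd))$ by a factor $\Omega(\log^2N)$. It is $O(\log N)$ whenever $d\le\log^{O(1)}N$.
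- With $\ell=\lceil d^\varepsilon\rceil+1$ for fixed $0<\varepsilon\le1$, the size is $\tilde O(Nd^{1+\varepsilon})$ and the depth is $O(\log(Nd))$. By Theorem 3.1(3), this depth is optimal up to a constant factor for all $N$ and $d\ge2$.

## 5 Discussion and Conclusion

For polynomial vocabularies, the depth that BaseConv needs for exact recall is, to leading order, the logarithm of the degree of the task. Polylogarithmically many channels reach this depth, and further width can affect only lower-order terms.

These results concern representation in the real-arithmetic model of [3]. Our constructions use cyclic convolutions, as that model permits. Their intermediate values can be exponentially large, so we make no claim about bit complexity or trainability. The lower bound relies on the layers being quadratic and does not apply once non-polynomial activations are added.

Three questions remain open: the optimal depth at near-linear size when the keys are promised to be distinct, the second-order term in Theorem 4.1, and the leading constant for very large vocabularies.

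# Appendix

Appendix A reviews earlier results and credits the tools we use. Appendix B contains all proofs.

## A Extended Related Work

### A.1 The depth of gated convolutions

Arora et al. [3] simulate an arithmetic circuit of depth $\Delta$ and width $w$ with $O(\Delta\log w)$ BaseConv layers. This route would give $O(\log^2N)$ layers even from a circuit of logarithmic depth, so we do not use it. We do reuse their dyadic decomposition of the condition $j<i$. Liu et al. [7] avoid the logarithmic loss for certain linear-algebra primitives.

Degree arguments for BaseConv are due to [4], which proves the earlier lower bounds in Table 1. These are extended to repeated prompts in [5]. A later version of [4] also gives a construction of doubly logarithmic depth for restricted settings. By Theorem 3.1, no such construction can cover all the inputs of Definition 2.1. Our lower bound combines the degree argument with classical facts about the OR function [8].

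### A.2 Algebraic and parallel algorithms

We use Bluestein's reduction of the Fourier transform to a convolution [9], product trees [10], and their transposed form [11, 12]. Recurrence (5) below is a high-radix version of Algorithm 5 of Bostan and Mori [13], which is based on Graeffe's root-squaring. Since we know the roots, we can prepare all its steps in parallel.

High-order iteration for reciprocals in low depth appears in [14]. Overlapping the levels of a recursion is in the spirit of Cole's merge sort [15]. The renaming in Appendix B.5 follows Karp, Miller and Rosenberg [16]. Our contribution is the reduction of recall to these tools, together with the implementation and schedule that attain leading constant one.

## B Details on Theoretical Analysis

### B.1 Preliminaries and Notation

Let $n$ be the least power of two with $n\ge N$, and put

$$\lambda=\log n,\qquad \rho=\lceil\log\lambda\rceil,\qquad r=2^\rho,\qquad \Lambda=\lambda/\rho .$$

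Then $r<2\lambda$ and $\rho=O(\Lambda)$.

For a power series $A$, let $[x^e]A$ be its coefficient of $x^e$, taken to be zero for $e<0$. Its *window* with offset $e$ and length $l$ is

$$\operatorname{win}(A;e,l)=\sum_{0\le s<l}\big([x^{e+s}]A\big)\,x^s .$$

If $G$ is a polynomial of degree at most $D$, comparing coefficients gives

$$\operatorname{win}(GA;e,l)=\operatorname{win}\big(G\cdot\operatorname{win}(A;e-D,l+D);\,D,l\big).\tag{3}$$

We describe our constructions by circuits whose wires carry whole columns.

**Definition B.1 (Column Circuits).** A *column* is a vector in $\mathbb C^n$. A *column circuit* is an acyclic circuit whose sources are input columns or fixed columns, each of size 1. Its gates are as follows.

| Gate | Size | Delay |
|---|---|---|
| Linear combination of $p$ columns, with fixed scalar coefficients | $p$ | $3$ |
| Multiplication by a fixed $n\times n$ Toeplitz matrix | $1$ | $3$ |
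| Entrywise product of $p$ columns | $p^2$ | $3+\log p$ |

A column is *available at time* $\tau$ if every path leading to it has total delay at most $\tau$. The delay of a circuit is the time at which all its outputs are available. A circuit is *small* if its total size is $\lambda^{O(1)}$, with an absolute constant in the exponent.

### B.2 Primitives

**Lemma B.2 (Compilation).** *A column circuit of size $S$ and delay $D$, with real inputs and outputs, is computed by a BaseConv model with at most $D+2$ layers and inner dimension $(2n,\Theta(S))$. Each matrix $W$ has $O(S)$ nonzero entries.*

*Proof.* We use cyclic convolutions of length $2n$ and keep the last $n$ rows of every channel zero. Let $\chi$ be the indicator of the first $n$ rows. In one layer (1), each channel can independently do any of the following.

- *Become a real linear combination of channels, plus a fixed real column.* Use $h=0$ and $b_2=\mathbf 1$.
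- *Be multiplied by a real Toeplitz matrix $(t_{i-j})$*, in particular by the identity. Use a zero column of $W$, $b_1=\chi$, $b_2=0$, and $h[s\bmod 2n]=t_s$ for $|s|<n$.
- *Be multiplied entrywise by another channel.* Use the identity filter and zero biases, and let $W$ select the other channel.

Store a complex column as its real and imaginary parts, and give each gate its own channels. A linear combination takes one layer. A Toeplitz gate takes three: copy the two parts twice each, apply the real and imaginary parts of the matrix, and combine.

For a product of columns $\xi_a+\mathrm i\eta_a$, $1\le a\le p$, consider the entrywise polynomial $\Pi(\theta)=\prod_a(\xi_a+\theta\eta_a)$, which has degree at most $p$. One layer forms the $p(p+1)$ real factors for $\theta=0,\dots,p$. Binary trees compute $\Pi(0),\dots,\Pi(p)$ in $\lceil\log p\rceil$ layers. One more layer obtains both parts of $\Pi(\mathrm i)$ by Lagrange interpolation.

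So every gate takes no more layers than its delay. Its number of channels, and of nonzero entries in each $W$, is at most proportional to its size. Start each gate when its inputs are ready, and hold its result afterwards. One initial layer writes the fixed columns, and one final layer copies the outputs to the first channels. ∎

We next store polynomials in columns. For a power of two $m\le n$, the *$m$-blocks* are the intervals $[0,m),[m,2m),\dots$ of rows. A *family at scale $m$* assigns a polynomial $P_B$ to each $m$-block $B$. It has *width* $w$ if all degrees are below $wm$. We store it in $w$ columns: for $0\le s<m$, coefficient $em+s$ of $P_B$ sits in column $e$ at row $\min B+s$. Columns known to be zero are dropped.

**Lemma B.3 (Polynomial Primitives).** *Let $p,w\le\lambda^{O(1)}$. The following operations on families of width $w$ at scale $m$ have small circuits.*

1. *With delay $O(1)$: a fixed linear combination of $p$ families; a fixed window of length at most $wm$; the substitutions $P(\theta x)$, for fixed $\theta$, and $P(x^p)$; and, for $w=1$, the reversal $x^{m-1}P(1/x)$.*
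2. *With delay $\log p+O(1)$: the product of $p$ families.*
3. *With delay $O(1)$, when $pm$ divides $n$: conversion of a family at scale $m$ into $p$ families at scale $pm$, where the $a$-th family gives each block the polynomial of its $a$-th sub-block; and the inverse conversion.*

*Proof.* A fixed diagonal matrix, such as a mask, is a product with a fixed column.

To apply one $m\times m$ Toeplitz matrix inside every block, mask to the even-numbered blocks, apply the banded $n\times n$ Toeplitz matrix with the same diagonals, and mask again. The band does not reach from one even block to another. Do the same for the odd blocks and add the results. A $wm\times wm$ Toeplitz matrix consists of $w^2$ Toeplitz blocks of order $m$. Hence any fixed Toeplitz or diagonal matrix can be applied to all coefficient vectors with delay $O(1)$. This gives windows and $P(\theta x)$, and linear combinations are immediate.

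If $\mu^2=\theta\ne0$, then $\theta^{st}=\mu^{s^2}\mu^{-(s-t)^2}\mu^{t^2}$. So the matrix $(\theta^{st})_{s,t}$ also has delay $O(1)$. This covers evaluation at $1,\theta,\theta^2,\dots$, the discrete Fourier transform, and its inverse.

Now pad to width $pw$, and let $\omega$ be a primitive root of unity of order $pwm$. For $P(x^p)$, evaluate $P$ at the points $\omega^{ps}$ and invert the transform. For the reversal, evaluate at $\omega^{-s}$, scale by $\omega^{s(m-1)}$, and invert. For part 2, transform the $p$ families, apply $pw$ product gates in parallel, and invert.

In part 3, column $e$ of sub-block $a$ must move to column $\lfloor e/p\rfloor$ and be shifted by $((e\bmod p)-a)m$ rows. The shift is the same in every block. So $pw$ masks and shifts, followed by sums, perform the conversion in either direction. ∎

### B.3 Multipoint Evaluation

Organize each $m$-block as a tree whose levels consist of the blocks of sizes $1,r,r^2,\dots$, and finally $m$. There are $\lceil(\log m)/\rho\rceil=O(\Lambda)$ steps. Each has arity at most $r$, and the logarithms of the arities sum to $\log m$. We pass between levels by Lemma B.3(3). For a column $z$, put

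$$K^z_B(x)=\prod_{j\in B}(1-z_jx).$$

The *tree of $z$* consists of the polynomials $K_B^z$ for all nodes $B$, and the cofactors $K^z_B/K^z_C$ for all children $C$ of $B$.

**Lemma B.4 (Sweeps).** *A small circuit of delay $\log m+O(\Lambda)$ computes the tree of $z$. Given the tree, each of the following has a small circuit of delay $O(\Lambda)$.*

- ***Up.*** *From a column $a$, compute the family $P_B=\sum_{j\in B}a_jK_B^z/(1-z_jx)$ at scale $m$.*
- ***Down.*** *From a family $(F_B)$ of width 1 at scale $m$, compute the column whose entry at $j\in B$ is $[x^{m-1}]\,F_BK_B^z/(1-z_jx)$.*

*Proof.* At a step of arity $p$, the polynomial $K_B^z$ and each cofactor is a product of at most $p$ polynomials of the children. This has delay $\log p+O(1)$. Summing over the steps gives the first claim.

For Up, start from $P_{\{j\}}=a_j$ and use $P_B=\sum_CP_C\cdot(K_B^z/K_C^z)$. Each step has delay $O(1)$.

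For Down, pass to each child $C$ the polynomial

$$F_C=\operatorname{win}\big(F_B\cdot(K_B^z/K_C^z);\ |B|-|C|,\ |C|\big),$$

again with delay $O(1)$. For $j\in C$, the polynomial $K_C^z/(1-z_jx)$ has degree at most $|C|-1$. So (3) gives

$$[x^{|B|-1}]\,\frac{F_BK_B^z}{1-z_jx}=[x^{|C|-1}]\,\frac{F_CK_C^z}{1-z_jx}.$$

At the leaf $\{j\}$ this quantity is the constant $F_{\{j\}}$. ∎

Evaluation also needs the reciprocal of $K_B^z$. Computing it after the tree would double the delay, so we compute the two together.

**Proposition B.5 (Evaluation).** *Given a column $z$ and a family $(\phi_B)$ of width 1 at scale $m$, a small circuit computes the column with entries $\phi_B(z_j)$, $j\in B$, with delay*

$$\Big(1+\frac{\log\rho}{\rho}\Big)\log m+O(\Lambda).$$

*Proof.* Write $K_B=K_B^z$. At every node we compute $K_B$ and $g_B=1/K_B\bmod x^{r|B|}$. At a leaf, $g_{\{j\}}=\sum_{e<r}z_j^ex^e$, which has delay $\rho+O(1)$.

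Suppose the children $C$ of $B$ have size $\mu$, and put $X=x^{r\mu}$. It suffices to find $1/K_B$ modulo $X^r$. Each $\epsilon_C=1-K_Cg_C$ is divisible by $X$, and $1/K_C=g_C/(1-\epsilon_C)$. For $0\le t<\rho$, define

$$S_t=\sum_{2^t\le e<2^{t+1}}\ \frac1e\sum_C\epsilon_C^{\,e}.$$

This polynomial is divisible by $X^{2^t}$. Since $1/(1-\epsilon)=\exp\big(\sum_{e\ge1}\epsilon^e/e\big)$, we obtain

$$\frac1{K_B}\equiv\Big(\prod_Cg_C\Big)\prod_{t<\rho}\ \sum_{0\le a<r/2^t}\frac{S_t^{\,a}}{a!}\pmod{X^r}.\tag{4}$$

We evaluate (4) with Lemma B.3. The $\epsilon_C$ have delay $O(1)$. Then $S_t$ takes a further $t+O(1)$, and its truncated exponential takes a further $\rho-t+O(1)$. The products $\prod_Cg_C$ and $K_B$ run in parallel with these and have delay at most $\rho+O(1)$.

Thus all $\rho+1$ factors in (4) are ready after delay $\rho+O(1)$. Multiplying them and truncating adds $\log\rho+O(1)$. Every intermediate polynomial has degree $O(r^3\mu)$, so the circuit is small. There are at most $(\log m)/\rho+1$ steps, each of delay $\rho+\log\rho+O(1)$, which is within the claimed bound.

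At scale $m$, let $\phi_B^*=x^{m-1}\phi_B(1/x)$ and $F_B=\phi_B^*g_B\bmod x^m$. Apply Down, with the tree of $z$ computed in parallel. Its output at $j\in B$ is

$$[x^{m-1}]\,\frac{F_BK_B}{1-z_jx}=[x^{m-1}]\,\frac{\phi_B^*}{1-z_jx}=\phi_B(z_j).\qquad∎$$

### B.4 The Multi-Query Associative Recall Problem

#### B.4.1 Setup

In an *aligned instance*, each row $j<n$ holds a $\kappa$-bit key $k_j$, a $\kappa$-bit query $q_j$ and a $d$-bit value $v_j$, with one column per bit. Row $i$ must output $v_j$ for the least $j<i$ with $k_j=q_i$, or zero if there is none. We identify keys and queries with integers below $2^\kappa$.

Both formats of Definition 2.1 reduce to aligned instances with $\kappa\le d+1$, using $O(d)$ shifts in parallel. For the sequence format, take $k_j=q_j=u_j$ and $v_j=u_{j+1}$. For the triple format, take

$$k_j=(u_{j-2},\ \mathbf 1[j\not\equiv2\bmod 3]),\qquad v_j=u_{j-1},\qquad q_j=(u_j,\ 0).$$

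The extra bit ensures that only true keys can be matched. Rows outside the input are read as zero. The padding rows follow all true queries, so they do not affect the answers.

For a column $a$, define

$$\mathtt{match}^{k,q}_m(a)_i=\sum_{\substack{j<i\\ j\text{ in the }m\text{-block of }i}}\mathbf 1[k_j=q_i]\,a_j .$$

#### B.4.2 Summing over matches

The next bound involves the maximum of two times rather than their sum. This is what allows the rounds of our algorithm to overlap.

**Proposition B.6 (Matching).** *Let $\kappa\le2\lambda^2$. Suppose that $k$ and $q$ are available at time $0$, and $a$ at time $\tau$. A small circuit makes $\mathtt{match}_m^{k,q}(a)$ available at time*

$$\max\{\tau,\ \log m+O(\kappa/\rho)\}+O(\Lambda).$$

*Proof.* If $j<i$ lie in the same $m$-block, there is exactly one scale $m'\le m$ at which they lie in the first and second halves of a common block. So it suffices to compute the unordered sums

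$$\sum_{j\in B}\mathbf 1[k_j=q_i]\,a_j\qquad(i\in B)$$

at a single scale. We then treat all scales $2\le m'\le m$ in parallel, masking $a$ to the first halves and the result to the second halves, and add. From now on $m$ denotes that single scale.

*Encoding.* Let $H=\lceil\kappa/\rho\rceil$ and $M=r^H\ge2^\kappa$. Let $\omega$ be a primitive $M$-th root of unity, and put $y_j=\omega^{k_j}$ and $z_j=\omega^{q_j}$. In terms of the bits $k_{j,s}$ of $k_j$,

$$y_j^{\,r^t}=\prod_{s<\kappa}\big(1+(\omega^{2^sr^t}-1)\,k_{j,s}\big).$$

So the entrywise powers $y^{r^t}$, and likewise $z^{r^t}$, are available for all $0\le t\le H$ at time $\log\kappa+O(1)=O(\Lambda)$. Compute all their trees in parallel. For each $m$-block $B$, with $\eta$ a primitive $r$-th root of unity, form

$$E_t=K_B^{y^{r^t}}K_B^{z^{r^t}},\qquad G_t(x)=\prod_{s=1}^{r-1}E_t(\eta^sx).$$

These are available at time $\log m+O(\Lambda)$.

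*A distant window of $1/E_0$.* We have $\deg G_t\le2m(r-1)$. The identity $\prod_{s=0}^{r-1}(1-\zeta\eta^sx)=1-\zeta^rx^r$ gives

$$\frac1{E_t(x)}=\frac{G_t(x)}{E_{t+1}(x^r)}.$$

Let $V_t=\operatorname{win}(1/E_t;\ r^{H-t}-2m,\ 2m)$. Since $E_H(0)=1$, we have $V_H=x^{2m-1}$. For $t<H$, the window of $1/E_{t+1}(x^r)$ with offset $r^{H-t}-2mr$ and length $2mr$ is $V_{t+1}(x^r)$. Hence (3) gives

$$V_t=\operatorname{win}\big(G_t(x)\,V_{t+1}(x^r);\ 2m(r-1),\ 2m\big).\tag{5}$$

Each of these $H$ steps has delay $O(1)$. So $V_0$ is available at time $\log m+O(\kappa/\rho+\Lambda)$. Nothing so far depends on $a$.

*The payload.* Apply Up, with the tree of $y$, to the column $(a_jy_j/M)_j$. The result satisfies

$$\frac{P_B}{K_B^y}=\sum_{j\in B}\frac{a_jy_j/M}{1-y_jx}.$$

Compute $F_B=\operatorname{win}(P_BV_0;m,m)$. By (3) with $D=m$, this equals $\operatorname{win}(P_B/E_0;\,M-m,\,m)$. Now apply Down with the tree of $z$. By (3) with $D=m-1$, its output at $i\in B$ is

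$$[x^{M-1}]\ \frac{P_B}{E_0}\cdot\frac{K_B^z}{1-z_ix}
=\sum_{j\in B}a_j\,[x^{M-1}]\frac{y_j/M}{(1-y_jx)(1-z_ix)}
=\sum_{j\in B}\mathbf 1[k_j=q_i]\,a_j ,$$

where the last step is (2). This stage has delay $O(\Lambda)$ once $a$, the trees and $V_0$ are available.

The whole construction consists of $\lambda^{O(1)}$ small circuits, so it is small. ∎

#### B.4.3 The algorithm

Put

$$\sigma=\lceil\lambda/\sqrt\rho\,\rceil,\qquad R=2^\sigma\le n,\qquad J=\lceil\lambda/\sigma\rceil,\qquad m_s=\min(R^s,n).$$

The polynomial $\phi(x)=\prod_{e=1}^{R-1}(1-x/e)$ equals one at $0$ and vanishes at $1,\dots,R-1$.

> **Algorithm 1** (First-Match MQAR)
>
> 1. Set $f^{(0)}\gets\mathbf 1$.
> 2. For $s=1,\dots,J$, set $\nu^{(s)}\gets\mathtt{match}^{k,k}_{m_s}(f^{(s-1)})$ and $f^{(s)}\gets f^{(s-1)}\odot\phi(\nu^{(s)})$.
> 3. For each value column $v$, in parallel, return $\mathtt{match}_n^{k,q}(f^{(J)}\odot v)$.

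Each call to $\mathtt{match}$ has its own copy of the circuit from Proposition B.6. We apply $\phi$ entrywise by Proposition B.5 at scale $R$.

#### B.4.4 Correctness and Complexity

**Proposition B.7.** *For $\kappa\le2\lambda^2$, Algorithm 1 solves aligned instances with size $d\lambda^{O(1)}$ and delay $\lambda+O(\lambda/\sqrt\rho+\kappa/\rho)$.*

*Proof.* We claim that $f_i^{(s)}=1$ if $i$ is the first occurrence of $k_i$ in its $m_s$-block, and that $f_i^{(s)}=0$ otherwise. This holds for $s=0$. Assume it holds for $s-1$.

If $f_i^{(s-1)}=0$, then $k_i$ occurs earlier in the smaller block, and $f_i^{(s)}=0$ is correct. If $f_i^{(s-1)}=1$, then $\nu_i^{(s)}$ is the number of earlier $m_{s-1}$-blocks that lie in the same $m_s$-block and contain $k_i$. This number is in $\{0,\dots,R-1\}$, and it is zero exactly when $i$ is the first occurrence. The claim follows.

Since $m_J=n$, the column $f^{(J)}$ marks the first occurrence of each key. If $q_i$ has a match before $i$, the sum in step 3 is therefore the value at its first match. Otherwise the sum is zero.

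For the delay, let $\tau_s$ be the time at which $f^{(s)}$ is available. By Propositions B.5 and B.6, there is an absolute constant $A$ such that

$$\tau_s\le\max\{\tau_{s-1},\ s\sigma+A\kappa/\rho\}+\sigma+\delta,\qquad\text{where }\delta=\frac{\sigma\log\rho}{\rho}+A\Lambda .$$

Starting from $\tau_0=0$, induction gives

$$\tau_s\le A\kappa/\rho+\sigma+s(\sigma+\delta).$$

Indeed, the right side for $s-1$ bounds both arguments of the maximum.

Now $J\sigma\le\lambda+\sigma$ and $J\le\sqrt\rho+1$. Therefore

$$J\delta\le\frac{2\lambda\log\rho}{\rho}+\frac{A(\sqrt\rho+1)\lambda}{\rho}=O(\lambda/\sqrt\rho),$$

and $\tau_J\le\lambda+O(\lambda/\sqrt\rho+\kappa/\rho)$. By Proposition B.6, step 3 finishes within a bound of the same form. The algorithm uses $O(J+d)$ small circuits. ∎

#### B.4.5 The Resulting BaseConv Model

*Proof of Theorem 4.1.* Align the input, so that $\kappa\le d+1\le2\lambda^2$. Apply Proposition B.7 and then Lemma B.2. Since $\lambda<\log N+1$ and $\rho=\Theta(\log\log N)$, the number of layers is as stated. The inner dimension is $(2n,\,d\lambda^{O(1)})$ and every $W$ is sparse. So the model has $\tilde O(Nd)$ parameters and runs in time $\tilde O(Nd)$. All its weights depend only on $N$, $d$ and the format. ∎

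### B.5 Long Keys

The recurrence (5) takes too many steps when $\kappa$ is large. For Boolean payloads, a product identity avoids it.

**Lemma B.8 (Counting in the Exponent).** *For any $\kappa$, there is a column circuit of size $\kappa^2\lambda^{O(1)}$ and delay $O(\lambda+\log\kappa)$ that computes $\mathtt{match}_n^{k,q}(a)$ for all $a\in\{0,1\}^n$.*

*Proof.* Let $e=\kappa+1$ and $M=2^e-1$, and let $\omega$ be a primitive $M$-th root of unity. For $\zeta=\omega^{q_i-k_j}$,

$$\prod_{t<e}\big(1+\zeta^{2^t}\big)=\sum_{s=0}^{M}\zeta^s=\begin{cases}2^e&\text{if }k_j=q_i,\\ 1&\text{otherwise.}\end{cases}$$

Write $\nu=\mathtt{match}_n^{k,q}(a)$. Since $a$ is Boolean, it follows that

$$2^{e\nu_i}=\prod_{t<e}\ \prod_{j<i}\big(1+a_j\,\omega^{-2^tk_j}\,\omega^{2^tq_i}\big).\tag{6}$$

Compute the $2e$ columns $(\omega^{-2^tk_j})_j$ and $(\omega^{2^tq_i})_i$ from the bits, as in Proposition B.6, but with binary trees of two-input products. This has size $O(\kappa^2)$ and delay $O(1+\log\kappa)$.

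For each $t<e$ and each scale $2\le m\le n$, define two columns $y$ and $z$. On the first halves of the $m$-blocks, set $y_j=-a_j\omega^{-2^tk_j}$ and $z_j=0$. On the second halves, set $y_i=0$ and $z_i=\omega^{2^tq_i}$. Then $\deg K_B^y\le m/2<m$. So Lemma B.4 and Proposition B.5 compute $K_B^y(z_i)$, for all $i\in B$, with delay $O(\lambda)$.

On a first half this value is $1$. On a second half it is the product of those factors in (6) that have the given $t$ and have $j$ in the first half of $B$. Multiplying these $e\lambda$ columns in a binary tree therefore yields (6).

Finally, $\nu_i\in\{0,\dots,n-1\}$. A fixed interpolating polynomial of degree below $n$ sends $2^{e\nu_i}$ to $\nu_i$, and we apply it by Proposition B.5. ∎

**Lemma B.9 (Renaming).** *There is a column circuit of size $\kappa^2\lambda^{O(1)}$ and delay $O(\lambda+\log\kappa)$ that maps $\kappa$-bit keys and queries to $(\lambda+1)$-bit keys and queries $k',q'$ such that, for all $j<i$,*

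$$k'_j=q'_i\iff k_j=q_i .$$

*Proof.* Let $k'_j$ be one plus the index of the first key equal to $k_j$. Let $q'_i$ be one plus the index of the first key before $i$ equal to $q_i$, or zero if there is none. These names have the required property.

To compute them, apply the polynomial $\prod_{s=1}^{n-1}(1-x/s)$ entrywise to $\mathtt{match}_n^{k,k}(\mathbf 1)$. This gives the indicator $f$ of first occurrences. For each of the $\lambda+1$ bit positions, let $\iota$ be the fixed column whose entry $j$ is that bit of $j+1$. The corresponding bits of $k'$ and $q'$ are

$$f\odot\iota+\mathtt{match}_n^{k,k}(f\odot\iota)\qquad\text{and}\qquad\mathtt{match}_n^{k,q}(f\odot\iota).$$

Lemma B.8 and Proposition B.5 give the size and delay. ∎

*Proof of Theorem 4.3.* Align the input, and cut the keys and queries into $w\le d+1$ words of at most $\lambda+1$ bits. In one round, divide the words into $\lceil w/\ell\rceil$ groups of at most $\ell$ words. Replace each group by a single word, applying Lemma B.9 to all groups in parallel. Two strings agree exactly when all their groups agree, so the set of matching pairs $j<i$ is unchanged.

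A round has size $w\ell\lambda^{O(1)}$ and delay $O(\lambda+\log\ell)$. After $O(1+\log d/\log\ell)$ rounds, one word remains. Proposition B.7, applied with the original values, then finishes with size $d\lambda^{O(1)}$ and delay $O(\lambda)$. Lemma B.2 gives the model. No group has more than $d+1$ words, so the number of layers is polylogarithmic in $Nd$. Hence the parameters and time are $\tilde O(Nd\ell)$. ∎

### B.6 The Lower Bounds

*Proof of Theorem 3.1.* Each output of (1) is a product of two affine functions of the input to the layer. So every output of an $L$-layer model is a polynomial of degree at most $2^L$ in the entries of the model's input.

Take distinct tokens $\alpha,\gamma_0,\gamma_1$. For $\theta\in\{0,1\}$ and $\xi\in\{0,1\}^p$, build an input as follows.

- For $j<p$, rows $3j,3j+1,3j+2$ hold $(\alpha,\gamma_\theta,\gamma_0)$ if $\xi_j=1$, and $(\gamma_0,\gamma_0,\gamma_0)$ if $\xi_j=0$.
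- Row $3p+2$ holds $\alpha$, and all remaining rows hold $\gamma_0$.

For fixed $\theta$, this input is an affine function of $\xi$. If $\xi\ne0$, then in either format the query in row $3p+2$ has a match, and all its matches carry the value $\gamma_\theta$.

Fix a coordinate in which $\gamma_0$ and $\gamma_1$ differ. Let $P_\theta(\xi)$ be that coordinate of the output in row $3p+2$, minus the same coordinate of $\gamma_\theta$. Then $\deg P_\theta\le2^L$. The input for $\xi=0$ does not depend on $\theta$, so $|P_0(0)-P_1(0)|=1$. Choose $\theta$ with $|P_\theta(0)|\ge1/2$, and put $Q=P_\theta/P_\theta(0)$.

*Part 1.* On the Boolean cube, $Q$ equals $1$ at the origin and $0$ elsewhere. Its unique multilinear representative is $\prod_j(1-\xi_j)$. Multilinearization does not raise the degree, so $2^L\ge p$.

*Part 2.* Now $Q(0)=1$, and $|Q(\xi)|\le2/3$ for $\xi\ne0$. Averaging over the points of each Hamming weight gives a univariate polynomial $\bar Q$ of degree at most $2^L$ (Minsky–Papert symmetrization, see [8]). It satisfies $\bar Q(0)=1$ and $|\bar Q(s)|\le2/3$ for $s=1,\dots,p$. In particular, $|\bar Q'|\ge1/3$ at some point of $[0,1]$.

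We use the following theorem of Ehlich–Zeller and Rivlin–Cheney, as stated in [8]. Suppose a real polynomial takes values in $[\beta_1,\beta_2]$ at $0,1,\dots,p$, and its derivative has absolute value at least $\mu$ somewhere in $[0,p]$. Then its degree is at least $\sqrt{\mu p/(\mu+\beta_2-\beta_1)}$. With $\mu=1/3$ and $\beta_2-\beta_1=5/3$, this gives $2^L\ge\sqrt{p/6}$.

*Part 3.* Here $d\ge2$, so there is a token $\gamma$ that is neither all zeros nor all ones. Put a variable token $k_j\in\{0,1\}^d$ in row $3j$ for each $j<p$. Put the all-ones token in row $3p+2$, and $\gamma$ in every other row. In a coordinate where $\gamma$ is $1$, the answer in row $3p+2$ is

$$1-\prod_{j<p}\Big(1-\prod_{s<d}k_{j,s}\Big).$$

This polynomial is multilinear of degree $pd$, so $2^L\ge pd$. ∎
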